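# Through the Looking Glass: When Can a Network Escape a Hidden Symmetry Induced Minimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Smidt showed that a hidden fixed point subspace of codimension one, which we call a wall, can give an equivariant network a second minimum. They observed that relaxing equivariance sometimes frees the network from this minimum, and left open when this happens. We give an exact criterion for escape in two-layer networks whose teacher is close to the wall. It holds for every finite group, all permutation representations, every analytic nonpolynomial activation and every input density, subject to mild integrability. When the minimum is spurious, the answer depends only on the third moment of the weight sharing pattern. If this moment is nonzero, then after the hidden representation is changed to one on pairs of neurons, an explicit equivariant path descends strictly to zero loss. If it vanishes, the minimum lies behind a loss barrier that survives removing all constraints and splitting every neuron into any fixed number of copies. The second case requires at least 16 neurons, and it occurs with exactly 16. We also study relaxation without widening. For the network in Xie and Smidt's experiment, it creates a saddle under Gaussian inputs. For the underlying three-neuron block it fails under another invariant distribution, where changing the representation still succeeds.

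## 1 Introduction

*Mirror, mirror, past the wall, which minima can be left at all?*

Equivariant networks can be hard to train. One response is to relax their constraints during training [2, 3], and another is to adapt the optimizer [4]. To choose between them, it helps to know which obstacles relaxation can remove.

Xie and Smidt [1] identified one such obstacle. The weights at which certain neurons coincide can form a hyperplane in the equivariant parameter space. Under some regularity conditions, their Theorem 3.3 then produces a second minimum. In an experiment with $S_3$, this minimum was spurious, and it became a saddle when the constraints were dropped. They suggested that effective relaxation may need to change the hidden representation, and listed as open the question of when relaxation turns such minima into saddles.

Earlier theory gives no criterion. Nordenfors, Ohlsson and Flinth [5] showed that a stable equivariant critical point may become unstable in the unconstrained model. Arjevani and Field [6] analyzed families that stay stable, for ReLU networks with Gaussian inputs and an orthonormal teacher.

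We therefore ask: **Which hidden symmetry induced minima can be escaped, by relaxation or by a change of representation?** For teachers near the hyperplane, we show that the answer can be read off from the pattern of shared weights.

Section 2 introduces walls and their order. Section 3 states the criterion. Section 4 applies it to permutation equivariant networks and constructs the smallest wall with no escape. Proofs are in Appendix B.

There are three main conclusions.

- Near a wall, the possibility of escape depends on neither the activation nor the data. A third moment decides it.
- Whenever escape is possible, it is possible without breaking equivariance. One explicit change of representation suffices, and it can succeed where relaxation alone fails.
- These remedies have a limit. Both fail for a network with 16 neurons and two parameters, and 16 is optimal.

## 2 Background

### 2.1 Equivariant networks

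We use the teacher-student model of [1]. A finite group $G$ permutes the input coordinates $[n]$ and the hidden neurons $[m]$. A matrix $W\in\Theta=\mathbb R^{m\times n}$ with rows $w_i$ defines
$$f_W(x)=\sum_i\sigma(w_i\cdot x).$$
The equivariant subspace is
$$\tilde\Theta=\{W: W_{gi,gj}=W_{ij}\text{ for all }g,i,j\}.$$
Given a teacher $W^*\in\tilde\Theta$ and an input distribution $\mathcal D$, the loss is
$$L(W)=\tfrac12\|f_W-f_{W^*}\|^2.$$
Here $\|\cdot\|$ is the norm of $L^2(\mathcal D)$. We write $|\cdot|$ for Euclidean norms. A local minimum is *spurious* if its loss is positive.

### 2.2 Walls and their order

Let $H$ be a group of neuron permutations, and let $\tilde\Theta_H$ be the set of matrices in $\tilde\Theta$ that it fixes.

**Definition 2.1 (Wall).** The subspace $\tilde\Theta_H$ is a *wall* if it has codimension one in $\tilde\Theta$. Two neurons belong to the same *cluster* if their rows agree everywhere on the wall.

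This is condition C2 of [1]. The group $G$ permutes the clusters, and the wall consists of the equivariant matrices whose rows are constant on each cluster. Its normal direction has a simple form.

**Lemma 2.2 (Pattern of a wall).** We have $\tilde\Theta=\tilde\Theta_H\oplus\mathbb RY$, where $Y$ has the following form for some $p\in(0,1)$. On each cluster, each column of $Y$ either vanishes, or equals $2(1-p)$ on a fraction $p$ of the cluster and $-2p$ on the rest.

For a cluster $I$, define the moment tensors of the rows $y_i$ of $Y$ by
$$M_k^I=\sum_{i\in I}y_i^{\otimes k},\qquad M_k=(M_k^I)_I.$$
Lemma 2.2 gives $M_1=0$.

**Definition 2.3 (Order).** The *order* $d$ of a wall is the least odd $k$ with $M_k\ne0$. If there is no such $k$, we set $d=\infty$.

Thus $d\ge3$. We have $d=3$ exactly when the product of some three columns of $Y$, with repetition allowed, has nonzero sum over some cluster. The cube of a nonzero column has mean $8p(1-p)(1-2p)$, so $d>3$ forces $p=1/2$.

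If $d=\infty$, the multisets $\{y_i\}_{i\in I}$ and $\{-y_i\}_{i\in I}$ have the same moments and so coincide. The two sides of the wall then represent the same functions. From now on we assume $d<\infty$.

### 2.3 Relaxing and widening

To *relax* a network is to let all its input weights vary freely. To change its hidden representation without changing its function, we split neurons.

**Definition 2.4 (Widening).** A *widening* replaces each neuron by finitely many copies, with fixed positive output weights that sum to one. We write $\mu$ for the smallest output weight. We identify $W\in\Theta$ with the point where every copy has its parent's row.

The original network is the trivial widening, with $\mu=1$.

**Definition 2.5 (Pair layer).** The *pair layer* is the widening with one neuron $(i,j)$ for each ordered pair of neurons in the same cluster $I$. This neuron has parent $i$ and output weight $1/|I|$. The group acts by $g(i,j)=(gi,gj)$.

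For a single cluster carrying a representation $\pi$, the pair layer carries $\pi\otimes\pi$.

## 3 Escaping the mirror minimum

### 3.1 The criterion

**Conditions.**

- **A1.** The activation $\sigma$ is real analytic and is not a polynomial. This covers erf, tanh, softplus, GELU and SiLU. We return to ReLU in Section 4.1.
- **A2.** The distribution $\mathcal D$ has a density. Either it has bounded support, or it has all moments and each derivative of $\sigma$ grows at most polynomially.
- **A3.** The teacher is $W^*=B^*+\varepsilon Y$, where $B^*$ lies on the wall. The cluster rows $b_I$ of $B^*$ satisfy $b_I\ne0$, and $b_I\neq\pm b_{I'}$ for $I\ne I'$.

Almost every point of the wall satisfies A3. This follows from the definition of clusters and the fact that the wall contains the all-ones matrix. We may take $\varepsilon>0$, since changing the sign of $Y$ only exchanges $p$ and $1-p$.

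Except in Theorem 4.1, we assume A1–A3 and take $\varepsilon$ sufficiently small. Constants, including the threshold for $\varepsilon$, may depend on the wall, $B^*$, $\sigma$ and $\mathcal D$. They never depend on $\varepsilon$ or on the widening.

We first locate the second minimum and show that it is spurious.

**Lemma 3.1 (Mirror minimum).** Let $W^\circ$ minimize $L$ over
$$\{B^*+\varepsilon(Z_0+aY):\ Z_0\in\tilde\Theta_H,\ |Z_0|\le1,\ -2\le a\le0\}.$$
Then $W^\circ=B^*+\varepsilon(Z_0-sY)$ with $Z_0=O(\varepsilon^{d-1})$ and $s=1+O(\varepsilon^{d-2})$. It is a local minimum of $L|_{\tilde\Theta}$, and $L(W^\circ)\asymp\varepsilon^{2d}$.

We call any such $W^\circ$ a *mirror minimum*. Our main result decides whether it can be escaped.

**Theorem 3.2 (Third moment criterion).**

1. **Escape.** If $d=3$, the pair layer has a smooth path of equivariant weights from $W^\circ$ to a point of zero loss. The loss strictly decreases along this path.

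2. **Trap.** If $d\ge5$, there are constants $c,C>0$ with the following property. In every relaxed widening with $\mu\ge C\varepsilon^{d-4}$, the point $W^\circ$ has a compact neighborhood $U$ such that
$$L\ge c\,\varepsilon^{2d}\ \text{ on }U,\qquad L\ge c\,\mu^2\varepsilon^8>L(W^\circ)\ \text{ on }\partial U.$$
In particular, $U$ contains a spurious local minimum of the relaxed network. Every continuous path from $W^\circ$ to zero loss must climb to at least $c\mu^2\varepsilon^8$.

The pair layer is a fixed widening, so the two cases form an exact dichotomy. For fixed $\mu$, the barrier in the second case exceeds $L(W^\circ)$ by a factor of order at least $\varepsilon^{8-2d}$, which is unbounded. The barrier persists even if every neuron is split into as many as $\varepsilon^{4-d}/C$ equal copies. No descent path crosses it, whatever the parameterization. We do not claim that $W^\circ$ itself remains a local minimum, since relaxed training may move it inside $U$.

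The intuition is as follows. Near the wall, the loss compares the moments of student and teacher clusters, and degree $k$ has weight $\varepsilon^{2k}$. The mirror image of the teacher already matches every moment below degree $d$.

When $d=3$, we can mix an independent teacher row into each student row. This repairs the third moment while preserving the first two.

When $d\ge5$, the fourth moments must be preserved too. But then $p=1/2$, so the rows of $Y$ are vertices of a cube. The quartic $\sum_j(z_j^2-1)^2$ vanishes only at these vertices, so it pins every neuron in place.

Walls of the second kind cannot be small.

**Theorem 3.3 (Sixteen neurons).** A wall of finite order $d\ge5$ has a cluster of at least $2^{d-1}$ neurons. For every odd $d\ge5$, some wall attains this bound.

So if every cluster has at most 15 neurons, the mirror minimum can always be escaped.

### 3.2 Relaxation without widening

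In the examples of [1], one block collapses to a single neuron on the wall. For such walls and rotation invariant inputs, order three already makes the mirror minimum unstable at the original width.

**Theorem 3.4 (Relaxation creates a saddle).** Suppose that the clusters are the $G$-orbits of neurons and that $\mathcal D$ is invariant under $\mathrm O(n)$. If $d=3$, then $W^\circ$ is a critical point of $L$ on $\Theta$, and its Hessian has a negative eigenvalue.

The unstable direction rotates the block rigidly. Proposition 4.2 will show that relaxation alone can fail to escape when $\mathcal D$ is only $G$-invariant.

## 4 Examples

### 4.1 Permutation equivariance

Let $G=S_n$ with $n\ge3$. Suppose the input and hidden layers each contain one copy of the natural representation, together with any number of trivial ones. The block between the natural representations has diagonal entries $\theta_1$ and off-diagonal entries $\theta_2$. The experiment of [1] is a case with $n=3$.

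The wall is $\theta_1=\theta_2$. It has $p=1/n$, so its order is three. Theorem 3.2(1) applies, and so does Theorem 3.4 for Gaussian inputs.

For this family we can also treat teachers far from the wall. Write the rows of the student and teacher blocks as
$$w_i=b+au_i,\qquad w_i^*=b^*+a^*u_i.$$
Here $u_i=e_i-\frac1n\sum_{j\le n}e_j$, the vectors $b,b^*$ are invariant, and $a=\theta_1-\theta_2$.

**Theorem 4.1 (Arbitrary teachers).** Let the inputs be standard Gaussian, and let $W,W^*\in\tilde\Theta$ satisfy $aa^*<0$. Then $W$ is not a local minimum of the relaxed loss in either of the following cases:

1. $\sigma=\mathrm{erf}$.
2. $\sigma=\mathrm{ReLU}$ and $2\,b\cdot b^*\ge(1-2/n)\,|aa^*|$.

These are the two activations used in [1]. For erf, relaxation destabilizes every minimum on the wrong side of the wall. For ReLU some hypothesis is needed: for large $n$, the type A minima of [6] lie on the wrong side and are minima of the relaxed loss. So far from the wall, the answer does depend on the activation.

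Next we show that changing the representation can be strictly more effective than relaxing it.

**Proposition 4.2 (Relaxation alone can fail).** Let $S_3$ act naturally on three inputs and three neurons. Let $\mathcal D$ have density proportional to
$$e^{-|x|^2/2}\prod_{i<j}(x_i-x_j)^2.$$
As $\varepsilon\to0$, every continuous path in $\Theta$ from $W^\circ$ to zero loss reaches a loss of at least $(9/8-o(1))\,L(W^\circ)$.

This distribution is $S_3$-invariant. It is the eigenvalue law of the $3\times3$ Gaussian unitary ensemble. By Theorem 3.2(1), the nine-neuron pair layer has a strictly descending equivariant path on the same task.

### 4.2 The half cube

Fix an odd $d\ge5$. Let $G$ be the group of signed permutations of $d$ coordinates with an even number of sign changes. Index the $2d$ inputs by the vectors $\pm e_l$. Index the $2^{d-1}$ neurons by the vectors $u\in\{\pm1\}^d$ with $\prod_lu_l=1$.

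The group is transitive on inputs and on neurons. The stabilizer of $(1,\dots,1)$ is $S_d$, which has two orbits on inputs. So there are two parameters: the weight from input $v$ to neuron $u$ is $\theta_1$ if $u\cdot v=1$, and $\theta_2$ otherwise.

The line $\theta_1=\theta_2$ is a wall with one cluster and pattern $Y_{uv}=u\cdot v$. A monomial in $u$ of odd degree below $d$ reduces to a product over a nonempty proper set of coordinates, so it sums to zero over the neurons. The monomial $\prod_l u_l$ does not. The order is therefore $d$.

For $d=5$ we obtain 10 inputs, 16 neurons and two parameters. As in [1], the equivariant landscape has a diagonal wall with a minimum on each side. Here, however, the wrong minimum stays trapped after relaxation and widening, for every activation and distribution satisfying A1 and A2.

## 5 Conclusion

For teachers near a wall, a hidden symmetry induced minimum can be escaped exactly when the weight sharing pattern has a nonzero third moment. In that case the pair layer provides an escape that preserves equivariance. This supports the suggestion in [1] that the hidden representation should be allowed to change. The half cube shows that the suggestion cannot become a general guarantee.

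Our results have limits. Apart from Theorem 4.1, they are asymptotic in the teacher's distance from the wall, where all losses are small. The output weights are fixed and positive. The escape theorem constructs a descending path, but does not show that gradient descent follows it. It would be interesting to find a corresponding criterion for ReLU, and for the spherical signals considered in [1].

## References

[1] Y. Xie and T. Smidt. A tale of two symmetries: Exploring the loss landscape of equivariant models. NeurIPS 2025. arXiv:2506.02269.

[2] S. Pertigkiozoglou, E. Chatzipantazis, S. Trivedi and K. Daniilidis. Improving equivariant model training via constraint relaxation. NeurIPS 2024.

[3] S. Pertigkiozoglou, M. Petrache, S. Trivedi and K. Daniilidis. Recurrent equivariant constraint modulation: Learning per-layer symmetry relaxation from data. arXiv:2602.02853.

[4] A. Manolache and M. Niepert. Equivariance breaks the learning rate. arXiv:2609.08381.

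[5] O. Nordenfors, F. Ohlsson and A. Flinth. Optimization dynamics of equivariant and augmented neural networks. arXiv:2303.13458.

[6] Y. Arjevani and M. Field. Analytic characterization of the Hessian in shallow ReLU models: A tale of symmetry. arXiv:2008.01805.

[7] K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.

[8] Q. Liu, L. Wu and D. Wang. Splitting steepest descent for growing neural architectures. NeurIPS 2019.

[9] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. arXiv:2006.01005.

[10] Y. Arjevani and M. Field. Annihilation of spurious minima in two-layer ReLU networks. NeurIPS 2022.

[11] C. Yun, S. Sra and A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. arXiv:1802.03487.

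[12] L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in two-layer neural network optimization landscapes. arXiv:1802.06384.

[13] Z. Fan, Y. Sun, T. Wang and Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. Comm. Pure Appl. Math., 2023.

[14] A. Katsevich and A. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. Comm. Pure Appl. Math., 2023.

[15] K. Fukumizu. A regularity condition of the information matrix of a multilayer perceptron network. Neural Networks, 1996.

[16] P. Frankl and J. Pach. On the number of sets in a null t-design. European J. Combin., 1983.

[17] C. Williams. Computing with infinite networks. NIPS 1996.

[18] Y. Cho and L. Saul. Kernel methods for deep learning. NIPS 2009.

## A Other related works

That splitting a neuron can turn a minimum into a saddle goes back to Fukumizu and Amari [7], and it underlies the algorithm of [8]. For Gaussian ReLU models with orthonormal teachers, [9, 10] show that extra neurons can destabilize spurious minima. These are second order statements at a point. Theorem 3.2 decides from the architecture whether splitting opens a descending path all the way to zero loss.

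Spurious minima and valleys for broad classes of activations were constructed in [11, 12] by choosing the data. In our trap the input distribution is arbitrary, and the obstruction comes from the weight sharing.

Several of our tools are borrowed. Expanding a loss as a hierarchy of moment matching problems is standard for Gaussian mixtures and orbit recovery at high noise [13, 14]. Lemma B.1 is a variant of classical independence results for neurons and their derivatives, such as [15]. Mixing independent copies with coefficients $\cos t$ and $\sin t$ is a familiar interpolation in probability. The counting bound in Theorem 3.3 is the classical one for null designs [16], and the half cube is the usual half fraction of a factorial design.

## B Proofs

### B.1 Pattern of a wall

*Proof of Lemma 2.2.* Matrices in $\tilde\Theta$ are functions on the $G$-orbits of pairs (neuron, input). Matrices on the wall are functions on the $G$-orbits of pairs (cluster, input). The first set of orbits maps onto the second.

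Codimension one means that exactly one orbit $\Omega$ in the second set has two preimages $\Omega_+,\Omega_-$, and every other orbit has one. By transitivity, the fraction $p$ of $I\times\{j\}$ lying in $\Omega_+$ is the same for all $(I,j)\in\Omega$. Set $Y=2(1-p)$ on $\Omega_+$, $Y=-2p$ on $\Omega_-$, and $Y=0$ elsewhere. ∎

### B.2 The loss compares moments

Let $\phi(w)$ be the function $x\mapsto\sigma(w\cdot x)$. By A2, $\phi$ is a smooth map from $\mathbb R^n$ to $L^2(\mathcal D)$.

**Lemma B.1.** The functions $\partial^\alpha\phi(b_I)$, over all clusters $I$ and multi-indices $\alpha$, are linearly independent.

*Proof.* Let $\Lambda=\sum_I\Lambda_I$, where $\Lambda_I$ is a finite combination of derivatives in $w$ evaluated at $b_I$. Suppose $\Lambda\phi=0$.

The analytic function $x\mapsto\Lambda[\sigma(w\cdot x)]$ vanishes on a set of positive measure, so it vanishes everywhere. Its Taylor term of degree $k$ at the origin is $\sigma^{(k)}(0)\Lambda[(w\cdot x)^k]/k!$. By A1, infinitely many of the numbers $\sigma^{(k)}(0)$ are nonzero. Powers of linear forms span the homogeneous polynomials. Hence, for infinitely many $k$, $\Lambda$ annihilates all homogeneous polynomials of degree $k$.

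By A3, we can choose a linear form $\ell$ such that the numbers $|\ell(b_I)|$ are positive and distinct. Fix a homogeneous polynomial $q$. By the Leibniz rule, there are polynomials $Q_I$ such that
$$\Lambda_I[q\ell^h]=\ell(b_I)^h\,Q_I(h)\qquad\text{for all integers }h\ge0.$$
The sum of these expressions over $I$ vanishes for infinitely many $h$. If some $Q_I$ were nonzero, the nonzero term with largest $|\ell(b_I)|$ would dominate for large $h$. So every $Q_I$ is zero.

Taking $h=0$ gives $\Lambda_I[q]=0$. Since $q$ was arbitrary, $\Lambda_I=0$. ∎

Consider any widening. Index its neurons by $\nu$, with parent $i(\nu)$ and output weight $\gamma_\nu$. When $i(\nu)\in I$, write the row of $\nu$ as $b_I+\varepsilon z_\nu$. Define
$$\Delta_k=\Big(\sum_{i(\nu)\in I}\gamma_\nu z_\nu^{\otimes k}-M_k^I\Big)_I,\qquad A_kT=\frac1{k!}\sum_ID^k\phi(b_I)[T^I].$$
Let $r$ be the student function minus the teacher function.

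**Lemma B.2.** Fix $R$ and $N$. Uniformly over all widenings and all rows with $|z_\nu|\le R$,
$$r=\sum_{k=1}^N\varepsilon^kA_k\Delta_k+O(\varepsilon^{N+1}),\tag{1}$$
$$\varepsilon^k|\Delta_k|\le C\big(\|r\|+\varepsilon^{N+1}\big)\qquad(1\le k\le N).\tag{2}$$

*Proof.* Expand $\phi$ around each $b_I$. The constant terms cancel, because student and teacher have the same total output weight in each cluster. The remainder is uniform because $\sum_\nu\gamma_\nu=m$. This gives (1).

By Lemma B.1, the map $(T_1,\dots,T_N)\mapsto\sum_k A_kT_k$ is injective on families of symmetric tensors. Its domain is finite dimensional, so it is bounded below. This gives (2). ∎

*Proof of Lemma 3.1.* Use Lemma B.2 with $N=d$. At $(Z_0,a)=(0,-1)$, every $\Delta_k$ with $k<d$ vanishes. By (1), the residual there is $O(\varepsilon^d)$. The same bound therefore holds at the minimizer.

Let $\zeta_I$ be the cluster rows of $Z_0$. Since $M_1=0$,
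$$\Delta_1^I=|I|\,\zeta_I,\qquad \Delta_2^I=|I|\,\zeta_I^{\otimes2}+(a^2-1)M_2^I.$$
As $M_2\neq0$, inequality (2) gives $Z_0=O(\varepsilon^{d-1})$ and $a=-1+O(\varepsilon^{d-2})$. The minimizer is therefore interior, so it is a local minimum on $\tilde\Theta$.

Finally, $\Delta_d=-2M_d+O(\varepsilon)$ at the minimizer. Applying (2) with $k=d$ gives $\|r\|\ge c\varepsilon^d$. ∎

### B.3 Escape

*Proof of Theorem 3.2(1).* Take $Z_0$ and $s$ from Lemma 3.1, so that $\zeta_I=O(\varepsilon^2)$ and $s=1+O(\varepsilon)$. For $0\le t\le\pi/2$, set
$$\kappa(t)=\tfrac12(1+\cos^3t-\sin^3t),\qquad s(t)=\sqrt{1+\kappa(t)(s^2-1)}.$$
The function $\kappa$ decreases from 1 to 0. Its derivative vanishes at both endpoints, and
$$-\kappa'(t)=\tfrac32\sin t\cos t\,(\sin t+\cos t)\ge\tfrac3\pi\min(t,\tfrac\pi2-t).\tag{3}$$

For $i,j\in I$, give neuron $(i,j)$ the row $b_I+\varepsilon z_{ij}(t)$, where
$$z_{ij}(t)=\kappa(t)\,\zeta_I+s(t)\,(-y_i\cos t+y_j\sin t).$$
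These weights are equivariant. At $t=0$ they equal $W^\circ$. At $t=\pi/2$ we have $z_{ij}=y_j$, so the network computes the teacher.

We now compute the moments along the path. Since $M_1=0$, the mixed terms vanish in degrees two and three. The vectors $-y_i\cos t+y_j\sin t$, weighted by $1/|I|$, therefore have first three moments
$$0,\qquad M_2^I,\qquad(\sin^3t-\cos^3t)M_3^I=(1-2\kappa)M_3^I.$$
It follows that
$$\Delta_1(t)=\kappa\,\Delta_1(0),\qquad \Delta_2(t)=\kappa\,(s^2-1)M_2+O(\varepsilon^4),\qquad \Delta_3(t)=-2\kappa M_3+O(\varepsilon).$$
Then (1) with $N=3$ gives
$$r(t)=\kappa(t)\,v+e(t),\qquad e(t)=O(\varepsilon^4),$$
where
$$v=\varepsilon A_1\Delta_1(0)+\varepsilon^2(s^2-1)A_2M_2-2\varepsilon^3A_3M_3$$
does not depend on $t$. Setting $t=0$ and using Lemma 3.1 gives $\|v\|\asymp\varepsilon^3$.

It remains to control the error near the endpoints. The error bounds for $\Delta_2$ and $\Delta_3$ also hold for their first two derivatives in $t$. So does the $O(\varepsilon^4)$ bound on the Taylor remainder. Indeed, the $h$-th derivative of that remainder at displacement $\varepsilon z$ is $O(\varepsilon^{4-h})$, while the displacement has $t$-derivatives of size $O(\varepsilon)$. Hence $e''=O(\varepsilon^4)$.

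At $t=0$, the row $z_{ij}$ does not depend on $j$, and $z_{ij}'=sy_j$ sums to zero over $j$. So $r'(0)=0$. At $t=\pi/2$, the row does not depend on $i$, and $z_{ij}'=y_i$. So $r'(\pi/2)=0$.

Thus $e'$ vanishes at both endpoints, and (3) gives $\|e'\|\le C\varepsilon^4|\kappa'|$. Integrating from $\pi/2$, where $e=0$, gives $\|e\|\le C\varepsilon^4\kappa$. Therefore
$$\frac{dL}{dt}=\langle r,r'\rangle=\kappa\kappa'\big(\|v\|^2+O(\varepsilon^7)\big)<0\qquad\text{for }0<t<\pi/2.\qquad∎$$

### B.4 Trap

*Proof of Theorem 3.2(2).* Since $d>3$, we have $p=1/2$. On a cluster $I$, the rows $y_i$ therefore have entries $\pm1$ in a common set $J_I$ of columns, and entries 0 elsewhere. Define
$$P_I(z)=\sum_{j\in J_I}(z_j^2-1)^2+\sum_{j\notin J_I}z_j^2.$$
This polynomial vanishes at every $y_i$ with $i\in I$.

Suppose $|z+y_i|\le1$. For $j\in J_I$ we then have $|z_j-y_{ij}|\ge1$, so
$$(z_j^2-1)^2=(z_j-y_{ij})^2(z_j+y_{ij})^2\ge(z_j+y_{ij})^2.$$
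Hence $P_I(z)\ge|z+y_i|^2$.

Let $U$ be the set of weights with $|z_\nu+y_{i(\nu)}|\le1$ for all $\nu$. By Lemma 3.1, $W^\circ$ is in its interior. On $U$, put
$$\delta^2=\sum_\nu\gamma_\nu|z_\nu+y_{i(\nu)}|^2.$$
Each $P_I$ has degree at most four. Using (2) with $N=d$, we obtain
$$\delta^2\le\sum_I\Big(\sum_{i(\nu)\in I}\gamma_\nu P_I(z_\nu)-\sum_{i\in I}P_I(y_i)\Big)\le C\sum_{k=1}^4|\Delta_k|\le C'\varepsilon^{-4}\big(\|r\|+\varepsilon^{d+1}\big).\tag{4}$$

We first bound the loss on all of $U$. We may assume $\|r\|\le\varepsilon^d$, since otherwise there is nothing to prove. Then (4) gives $\delta^2=O(\varepsilon^{d-4})$, which tends to zero because $d\ge5$. The map $z\mapsto z^{\otimes d}$ is Lipschitz on bounded sets, so Cauchy–Schwarz gives $|\Delta_d+2M_d|\le C\delta$. Hence $|\Delta_d|\ge|M_d|>0$, and (2) gives $\|r\|\ge c\varepsilon^d$.

On $\partial U$, some neuron has $|z_\nu+y_{i(\nu)}|=1$, so $\delta^2\ge\mu$. By (4),
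$$\|r\|\ge\mu\varepsilon^4/C'-\varepsilon^{d+1}.$$
Suppose $\mu\ge C\varepsilon^{d-4}$ with $C$ large enough. Then the right side is at least $\mu\varepsilon^4/(2C')$. This exceeds the residual at $W^\circ$, which is $O(\varepsilon^d)$.

The minimum of $L$ over $U$ is therefore positive and is attained in the interior. Every path from $W^\circ$ to zero loss must cross $\partial U$. ∎

*Proof of Theorem 3.3.* Choose a cluster $I$ with $M_d^I\ne0$. For $y\in\{\pm1\}^{J_I}$, let $h(y)$ be the number of rows in $I$ equal to $y$, minus the number equal to $-y$. The function $h$ is nonzero, and its support has at most $2|I|$ points. It is orthogonal to all polynomials of degree below $d$, because even moments cancel and the lower odd moments vanish.

Suppose its support has fewer than $2^d$ points. Choose a coordinate that is not constant on the support, and keep the smaller of the two resulting parts. Repeat on that part until one point remains. This takes fewer than $d$ steps. The product of the corresponding factors $1\pm y_j$ has degree below $d$ and is nonzero at exactly one point of the support. This contradicts orthogonality.

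Hence $2|I|\ge2^d$. The wall in Section 4.2 attains equality. ∎

### B.5 Rotating a block

*Proof of Theorem 3.4.* The group $G$ acts orthogonally on $\Theta$, preserves $L$, and has fixed space $\tilde\Theta$. So $\nabla L(W^\circ)$ lies in $\tilde\Theta$. It is also orthogonal to $\tilde\Theta$, so it vanishes.

By the proof of Lemma 2.2, only one cluster has nonzero rows $y_i$. Let $E$ be their span. It has three properties.

- *$E$ is orthogonal to every invariant vector $b$.* The number $y_i\cdot b$ is constant on the orbit and sums to zero. All rows of matrices on the wall are invariant, so they are orthogonal to $E$.
- *$\dim E\ge2$.* The $y_i$ in the cluster have equal norms and sum to zero. If they lay on a line, we would have $d=\infty$.
- *$Y^TY$ is a multiple of the projection onto $E$.* The matrix $YY^TY$ is equivariant and its rows sum to zero on each cluster. So it is a multiple of $Y$.

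Let $S$ be a skew-symmetric matrix supported on $E$, and put $\partial_Sf(x)=\nabla f(x)\cdot Sx$. The weights $We^{tS}$ compute $f_W(e^{tS}x)$, whose norm does not depend on $t$. Rotation invariance also makes $\partial_S$ skew-adjoint on these functions. Hence
$$\frac{d^2}{dt^2}L(We^{tS})\Big|_{t=0}=-\langle\partial_S^2f_W,f_{W^*}\rangle=\langle\partial_Sf_W,\partial_Sf_{W^*}\rangle.\tag{5}$$

Let $W=B+aY$ with $B$ on the wall, and let $b$ be the row of $B$ on our cluster. Put $q(x)=\sum_i(y_i\cdot x)^3$. Then
$$\partial_Sf_W(x)=a\sum_i\sigma'(b\cdot x+a\,y_i\cdot x)\,(y_i\cdot Sx)=\frac{a^3}6\sigma'''(b\cdot x)\,\partial_Sq(x)+O(a^4)$$
in $L^2(\mathcal D)$. The term of order $a$ vanishes because $M_1=0$. The term of order $a^2$ vanishes because $x^TY^TYSx$ is a multiple of $x^TSx=0$.

The cubic $q$ is odd and nonzero, and $\dim E\ge2$. So $q$ is not invariant under $\mathrm{SO}(E)$, and we can choose $S$ with $\partial_Sq\ne0$.

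The teacher has $a=\varepsilon$ and $b=b_I$. The point $W^\circ$ has $a=-\varepsilon+O(\varepsilon^2)$ and $b=b_I+O(\varepsilon^3)$. So at $W^\circ$, expression (5) equals
$$-\frac{\varepsilon^6}{36}\,\big\|\sigma'''(b_I\cdot x)\,\partial_Sq\big\|^2+O(\varepsilon^7).$$
The norm is positive by A1–A3, so this is negative. ∎

*Proof of Theorem 4.1.* Let $E$ be the span of the $u_i$, which has dimension $n-1$. For vectors of norms $|w_1|$ and $|w_1^*|$ with inner product $\tau$, write $K(\tau)$ for the expected product of their activations.

Rotating the student in $E$ preserves its norm. It also preserves all inner products that involve a trivial neuron. So up to a constant, the loss along such rotations is $-\sum_{i,j\le n}K(w_i\cdot w_j^*)$.

Put $\lambda=aa^*<0$. Before the rotation, the inner products are
$$\tau_1=b\cdot b^*+\lambda\frac{n-1}n\quad(i=j),\qquad \tau_0=b\cdot b^*-\frac\lambda n\quad(i\ne j).$$
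In particular $\tau_1-\tau_0=\lambda$.

Let $S$ range over the generators of coordinate plane rotations for an orthonormal basis of $E$. For $u,u'\in E$,
$$\sum_SS^2u=-(n-2)u,\qquad\sum_S(u'\cdot Su)^2=|u|^2|u'|^2-(u\cdot u')^2.$$
The second sum is 0 for $(u_i,u_i)$, and it is $(n-2)/n$ for $(u_i,u_j)$ with $i\ne j$. The chain rule now gives
$$\sum_S\frac{d^2}{dt^2}L(We^{tS})\Big|_{t=0}=(n-1)(n-2)\,\lambda\,\big[K'(\tau_1)-K'(\tau_0)-\lambda K''(\tau_0)\big].$$
The bracket equals
$$\int_{\tau_1}^{\tau_0}\big(K''(\tau_0)-K''(\tau)\big)\,d\tau.$$
If this is positive, the loss has negative second derivative along some rotation, and $W$ is not a local minimum.

For erf, the kernel is [17]
$$K(\tau)=\frac2\pi\arcsin\frac{2\tau}{\sqrt{(1+2|w_1|^2)(1+2|w_1^*|^2)}}.$$
Here $K''$ is strictly increasing, so the integral is positive.

For ReLU, the arc-cosine kernel [18] satisfies
$$K''(\tau)=\frac1{2\pi\sqrt{|w_1|^2|w_1^*|^2-\tau^2}}.$$
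The hypothesis says that $\tau_0+\tau_1\ge0$. So $|\tau_1|\le\tau_0$, and $|\tau|<\tau_0$ inside the interval. The vectors $w_1$ and $w_2^*$ are not parallel, so $\tau_0<|w_1||w_1^*|$ and $K$ is smooth near the interval. The integral is again positive. ∎

*Proof of Proposition 4.2.* Let $E$ be the plane orthogonal to $\mathbf 1$. Use polar coordinates $(\rho,\varphi)$ on $E$, with $y_1$ at angle zero. The product $\prod_{i<j}(x_i-x_j)$ is a multiple of $\rho^3\sin3\varphi$. So $\varphi$ is independent of $(\mathbf 1\cdot x,\rho)$ and has density proportional to $1-\cos6\varphi$. In particular,
$$\mathbb E\cos^23\varphi=\tfrac14,\qquad\mathbb E\sin^23\varphi=\tfrac34,\qquad\mathbb E\sin3\varphi\cos3\varphi=0.$$

Write $W=B^*+\varepsilon Z$, and let $\mathcal O$ be the set of $Z$ with $\Delta_1=\Delta_2=0$. Its elements satisfy $\sum_i z_i=0$ and $Z^TZ=Y^TY$. Their rows therefore form a centered equilateral triangle in $E$ of the same size as the teacher's. In particular, the rows have norm below 2.

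We need only consider paths with $L\le2L(W^\circ)$ throughout. While all $|z_i|\le3$, inequality (2) gives $\Delta_1,\Delta_2=O(\varepsilon)$. By compactness, $Z$ is then within $o(1)$ of $\mathcal O$. By continuity, the path never reaches $|z_i|=3$, so it stays within $o(1)$ of $\mathcal O$.

For a triangle in $\mathcal O$ rotated by $\theta$ from the teacher's, $A_3\Delta_3$ is a fixed nonzero multiple of
$$\sigma'''(b_I\cdot x)\,\rho^3\,\big(\cos3(\varphi-\theta)-\cos3\varphi\big).$$
Since $b_I$ is parallel to $\mathbf 1$, the squared norm of $A_3\Delta_3$ is $2\beta\,g(\cos3\theta)$. Here $\beta>0$ is a constant and
$$g(\xi)=\tfrac14(1-\xi)^2+\tfrac34(1-\xi^2).$$

The terms $A_1\Delta_1$ and $A_2\Delta_2$ have angular frequency at most two. Their products with a function of frequency three have frequencies between one and five, and so have mean zero.

Define the continuous function
$$\xi(Z)=\Big\langle\sum_i z_i^{\otimes3},M_3\Big\rangle\Big/|M_3|^2,$$
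which equals $\cos3\theta$ on $\mathcal O$. By (1) and the orthogonality just noted,
$$L\ge\varepsilon^6\big(\beta\,g(\xi(Z))-o(1)\big)$$
along the path. Since $g(-1)=1$, we also have
$$L(W^\circ)\le L(B^*-\varepsilon Y)=\varepsilon^6(\beta+o(1)).$$

The path starts at $\xi=-1+o(1)$. It ends at $\xi=1+o(1)$, because 1 is the only zero of $g$ in $[-1,1]$. It therefore passes through $\xi=-1/2$, where $g=9/8$. ∎
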